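\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\Large\bf On unbiased estimators for Gamma and Beta distributions with unknown endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider $n$ independent observations from the three-parameter Gamma (Pearson type III) distribution, with shape $\alpha$, rate $\lambda$ and origin $a$ all unknown. We prove that the coefficient of skewness has an exactly unbiased estimator if and only if $n\geq4$. The same holds for $1/\alpha$, while for the standard deviation and for $1/\lambda$ the least sample size is $3$. No sample size suffices for $\alpha$, $\lambda$ or $a$. We then give a single closed-form statistic that is unbiased for the coefficients of an Integrated Pearson distribution of unknown type, location and scale. Five observations suffice when the density is bounded, and four do not. This covers $1/(\alpha+\beta)$ for a Beta distribution on an unknown interval, and $1/(\nu-1)$ for Student's distribution with $\nu>1$ degrees of freedom. In both models there are exactly unbiased estimators that attain the Cram\'er--Rao bound asymptotically in the regular cases.
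\end{abstract}

{\footnotesize\noindent {\it MSC}: Primary 62F10; Secondary 62F12, 62E15.

\noindent{\it Key words and phrases}: unbiased estimation; Pearson type III distribution; skewness; four-parameter Beta distribution; Integrated Pearson family; Stein identity; complete order statistic.}

\section{Introduction}

The three-parameter Gamma distribution has density
\begin{equation}\label{gam}
f(x)=\frac{\lambda^\alpha}{\Gamma(\alpha)}(x-a)^{\alpha-1}e^{-\lambda(x-a)},\qquad x>a,
\end{equation}
where $\alpha,\lambda>0$ and $a\in\RR$. Its mean, standard deviation and skewness are
\[
\mu=a+\alpha/\lambda,\qquad \sigma=\sqrt\alpha/\lambda,\qquad \gamma=2/\sqrt\alpha .
\]
For known $a$, Ye and Chen (2017) gave closed-form unbiased estimators of $1/\alpha$ and $1/\lambda$. Papadatos (2022) found the uniformly minimum variance unbiased estimators (UMVUEs) of $\alpha$, $\lambda$ and their reciprocals, and proved that $\alpha$ requires exactly four observations. His proofs rest on the two-dimensional complete sufficient statistic, which is lost when $a$ is unknown.

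The model with unknown origin is a standard one in flood frequency analysis. There it is fitted through $\mu$, $\sigma$ and $\gamma$, and the bias in estimating $\gamma$ is an old difficulty. The sample skewness is seriously biased (Wallis {\it et al.}, 1974), and it is bounded for fixed $n$ (Kirby, 1974). Hence corrections such as that of Bob\'ee and Robitaille (1975) can only be approximate. Lall (1987) describes the need for an unbiased estimator and the limited success in finding one. We know of no earlier result that decides whether one exists.

Section \ref{sec2} settles this question. The skewness is unbiasedly estimable if and only if $n\geq4$, and our estimator has finite variance for $n\geq5$. The standard deviation is unbiasedly estimable if and only if $n\geq3$. The four functions studied by Papadatos now behave differently: $1/\lambda$ needs three observations, $1/\alpha$ needs four, and $\alpha$ and $\lambda$ cannot be estimated without bias from any number. To estimate $\gamma$ we solve the equation of unbiasedness for $n=3$. The solution just fails to be integrable, and a fourth observation is used to remove its singularity.

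The four-parameter Beta distribution has density
\begin{equation}\label{bet}
f(x)=\frac{(x-a)^{\alpha-1}(b-x)^{\beta-1}}{B(\alpha,\beta)(b-a)^{\alpha+\beta-1}},\qquad a<x<b .
\end{equation}
Both \eqref{gam} and \eqref{bet} belong to the Integrated Pearson family, which consists of the densities with finite mean $\mu$ such that
\begin{equation}\label{IP}
\int_{-\infty}^x(\mu-t)f(t)\ud t=q(x)f(x),\qquad q(x)=q_0+q_1x+q_2x^2 .
\end{equation}
Up to affine maps, its members are the normal, Gamma, Beta, (skew) Student, reciprocal Gamma and Snedecor distributions; see Afendras and Papadatos (2015). We have $q(x)=(x-a)/\lambda$ for \eqref{gam} and $q(x)=(x-a)(b-x)/(\alpha+\beta)$ for \eqref{bet}. For absolutely continuous $w$ with $\E q(X)|w'(X)|<\infty$, \eqref{IP} gives the Stein identity
\begin{equation}\label{stein}
\E (X-\mu)w(X)=\E q(X)w'(X).
\end{equation}
Fitting a curve of this family, a problem that goes back to Pearson (1895), means estimating $\mu$ and $q$. In Section \ref{sec3} we do this without bias, by one formula for all six types, and we show that the least sample size is five. We also show that exact unbiasedness is compatible with asymptotic efficiency in both models.

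The closest earlier results known to us are the unbiased estimator of $1/(\alpha+\beta)$ for known $a,b$ (Papadatos, 2022; see also Tamae {\it et al.}, 2020), and the location-scale invariant unbiased estimators of the generalized Pareto index (McRobie, 2013; Oorschot {\it et al.}, 2022).

\section{Unbiased estimation for the three-parameter Gamma distribution}\label{sec2}

Throughout, $X_1,\ldots,X_n$ is a random sample. The symbol $\lesssim$ denotes inequality up to a constant factor.

\begin{defi}
A statistic $U$ is {\it unbiased for $h$ on a set $O$} of parameter values if $\E|U|<\infty$ and $\E U=h$ at every point of $O$. When no set is named, the whole parameter space is meant. Open sets are understood to be nonempty.
\end{defi}

The next three statements concern both \eqref{gam} and \eqref{bet}. In the Gamma case we put $b=\infty$.

\begin{rem}\label{ext}
Suppose $U$ is unbiased for a real-analytic $h$ on an open set. For fixed endpoints the model is an exponential family. Raising both $\alpha$ and $\lambda$ (or both $\alpha$ and $\beta$) multiplies the density by a bounded factor. So $\E U$ is finite and analytic in a quadrant of these two parameters. Consequently, for an open set of endpoints, $U$ is unbiased whenever these two parameters exceed a fixed bound.
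\end{rem}

Mattner (1996) showed that the order statistic is complete in generic parametric models. We need this property for two specific models, and for measures as well as functions. The proof borrows from the moment proof of the support theorem for the Radon transform (Strichartz, 1982).

\begin{lem}\label{complete}
Let $n=3$ in the Gamma case and $n=4$ in the Beta case. Let $\nu$ be a permutation-symmetric real Radon measure such that $\int\prod_i f(x_i)\ud\nu$ converges absolutely and equals zero on an open set $O$ of parameters. Then $\nu$ vanishes on $(a,b)^n$ for all endpoints occurring in $O$.
\end{lem}

\begin{proof}
Put $\Pi(t)=\prod_i(x_i-t)$ and $y=\Pi(a)$. Let $z=\Pi(b)$ in the Beta case and $z=\sum x_i$ in the Gamma case. Call $\psi(y,z)$ a test function if it is smooth with compact support in $(0,\infty)^2$, respectively $(0,\infty)\times\RR$. We claim that
\begin{equation}\label{mom}
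\int_{(a,b)^n}\psi(y,z)\,\Pi'(a)^i\,\Pi'(b)^j\ud\nu=0
\end{equation}
for all test functions and all $i,j\geq0$. In the Gamma case $j=0$, and $\Pi'(b)$ is omitted everywhere.

For $i=j=0$ this is uniqueness of the Laplace transform, the endpoints being held fixed. The integrand then has compact support in $(a,b)^n$, locally uniformly in the endpoints. We may therefore apply $\partial_a^i\partial_b^j$ under the integral. This produces $(\partial_y^i\partial_z^j\psi)\Pi'(a)^i\Pi'(b)^j$, plus terms in which a test function multiplies fewer than $i+j$ factors $\Pi^{(l)}(a)$ or $\Pi^{(l)}(b)$. By Hermite interpolation, every coefficient of $\Pi$ is an affine function of $y,z,\Pi'(a),\Pi'(b)$. By induction on $i+j$, the additional terms integrate to zero.

Thus \eqref{mom} holds with $\partial_y^i\partial_z^j\psi$ in place of $\psi$. Every test function has this form on the range of $(y,z)$. Indeed, integrate it repeatedly from $0$, and cut the result off outside that range. This is possible because $y,z$ are bounded in the Beta case, and $y$ is bounded whenever $z$ is in the Gamma case. The claim follows.

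It shows that the compactly supported symmetric measure $\psi(y,z)\ud\nu$ on $(a,b)^n$ annihilates all symmetric polynomials. Hence it is zero, for every $\psi$.
\end{proof}

Now use the parameters
\[
\mu,\qquad s=\sqrt{q(\mu)},\qquad p=\frac1{\mu-a},\qquad p'=\frac1{b-\mu},
\]
so that $q(\mu+y)=s^2(1+py)(1-p'y)$. In the Gamma case $p'=0$, $\sigma=s$ and $\gamma=2ps$.

\begin{prop}\label{entire}
Let $h=s^jH(\mu,p,p')$, with $j\in\RR$ and $H$ real-analytic. If for some $n$ there is an unbiased estimator of $h$ on an open set, then for some $\mu,p'$ the function $p\mapsto H(\mu,p,p')$ extends to an entire function.
\end{prop}

\begin{proof}
Let $U$ be the estimator. For fixed $\mu,p,p'$, the parameters $\alpha$ and $\lambda$ (or $\beta$) are proportional to $s^{-2}$. By Remark \ref{ext} we can fix $\mu$, $p'$, $s_0$ and a compact interval $I$ such that $U$ is unbiased for $p\in I$, $s\leq s_0$. By \eqref{IP}, the density of $X-\mu$ is proportional on its support to
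\[
\pi_{p,s}(y)=\frac{\exp(-\ell_p(y)/s^2)}{(1+py)(1-p'y)},\qquad
\ell_p(y)=\int_0^y\frac{t\ud t}{(1+pt)(1-p't)} .
\]
The function $p\mapsto\int|U(\mu+\bm y)|\prod\pi_{p,s_0}(y_i)\ud\bm y$ is finite on $I$, and lower semicontinuous by Fatou's lemma. By Baire's theorem we may shrink $I$ so that it is bounded.

Let $D$ be any open disc containing $I$. Choose $r>0$ such that $[(1+py)(1-p'y)]^{-1}$ is within $1/2$ of $1$ for $|y|\leq r$, $p\in D$. Then $\re\ell_p(y)\geq y^2/4$ there. Hence
\[
L_U(p,s)=\int_{[-r,r]^n}U(\mu+\bm y)\prod_i\pi_{p,s}(y_i)\ud\bm y
\]
is analytic in $p\in D$ and bounded uniformly in $s$. The substitution $\bm y=s\bm z$ shows that $s^{-n}L_1(p,s)\to(2\pi)^{n/2}$ uniformly in $D$ as $s\to0$. So for $s^{-2}=N$ a large integer, $H_N=L_U/(s^jL_1)$ is analytic in $D$ and bounded by a power of $N$.

For $p\in I$ we have $\sum\ell_p(y_i)\geq r^2/4$ outside the cube. Comparison with $s=s_0$ shows that the integrals omitted from $L_U$ and $L_1$ are $O(e^{-Nr^2/4})$. Unbiasedness now gives $|H_N-H|\lesssim e^{-Nr^2/8}$ on $I$. By the two-constants theorem in $D\setminus I$, the differences $H_{N+1}-H_N$ are exponentially small on every compact subset of $D$. Thus $H_N$ converges in $D$ to an analytic extension of $H$. Since $D$ is arbitrary, the proof is complete.
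\end{proof}

For the rest of this section the sample comes from \eqref{gam}. Write the first three observations as
\[
X_j=M+R\cos(\Theta+2\pi j/3),\quad j=1,2,3,\qquad R>0,\qquad C=\cos3\Theta .
\]
Then $M$ is their mean, $R^2=\frac23\sum_{j=1}^3(X_j-M)^2$, and $C/\sqrt2$ is their sample skewness. Put $\rho=R/(M-a)\in(0,2)$. The proportions $(X_j-a)/(3(M-a))$ have a Dirichlet distribution and are independent of $M$. So $(\rho,\Theta)$ is independent of $M$, with density proportional to $\rho Y^{\alpha-1}$, where
\[
Y=\prod_{j=1}^3\frac{X_j-a}{M-a}=1-\tfrac34\rho^2+\tfrac14\rho^3C .
\]
For fixed $\Theta$, $Y$ decreases from $1$ to $0$ as $\rho$ runs over its range. Write $Y=1-v^2=e^{-\tau}$ with $0<v<1$. Solving the cubic gives $\rho=v/\cos(\frac\pi6+\frac13\arcsin(Cv))$. It follows that $\rho\ud\rho=\frac23\kappa(Cv)\,|\mathrm dY|$, where
\begin{equation}\label{kappa}
\kappa(y)=\frac{2\sin(\frac\pi6+\frac13\arcsin y)}{\sqrt{1-y^2}},\qquad
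\kappa(Cv)=\frac2{2-\rho C}\geq\frac12 .
\end{equation}
Let $\langle u\rangle=\frac1\pi\int_{-1}^1u(c)(1-c^2)^{-1/2}\ud c$. With a normalizing constant $K(\alpha)$, we have shown that
\begin{equation}\label{joint}
\E\psi(C,\tau)=K(\alpha)\int_0^\infty e^{-\alpha\tau}\big\langle\psi(c,\tau)\kappa(cv)\big\rangle\ud\tau .
\end{equation}
Since $\frac12\rho C\kappa(Cv)=\kappa(Cv)-1$, we also have, whenever $\E|Cu(C)|<\infty$,
\begin{equation}\label{joint2}
\E\big[\tfrac12\rho Cu(C)\big]=K(\alpha)\int_0^\infty e^{-\alpha\tau}\big\langle u(c)[\kappa(cv)-1]\big\rangle\ud\tau .
\end{equation}
For $0<\delta<\min\{\alpha,1/2\}$ we have $\kappa(cv)\leq2(1-c^2)^{\delta-1/2}e^{\delta\tau}$. Therefore
\begin{equation}\label{Z}
Z=\frac1{|C|(1-C^2)}\quad\text{satisfies}\quad\E Z^\eps<\infty\ \text{ for all small }\eps>0 .
\end{equation}

The Taylor coefficients of $\kappa$ obey $\kappa_0=1$, $\kappa_1=1/\sqrt3$ and $(j+1)(j+2)\kappa_{j+2}=((j+1)^2-\frac19)\kappa_j$, because $(1-y^2)\kappa''-3y\kappa'=\frac89\kappa$. Hence
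\[
g(\tau):=\langle\kappa(cv)\rangle={}_2F_1(\tfrac13,\tfrac23;1;1-e^{-\tau}).
\]
This is the function $G(Y)$ of Papadatos (2022) for $n=3$. The Mellin--Barnes formula (Olver {\it et al.}, 2010, 15.6.7) reads
\[
g(\tau)=\frac{3}{8\pi^3\ii}\int_{\re z=\eps}\Gamma(z)^2\,\Gamma(\tfrac13-z)\,\Gamma(\tfrac23-z)\,e^{z\tau}\ud z,\qquad0<\eps<\tfrac13 .
\]
By Stirling's formula, $g$ is analytic for $|\im\tau|<2\pi$, and $|g(\tau)|\lesssim e^{\eps\re\tau}$ for $|\im\tau|\leq3\pi/2$.

Fix an integer $k\geq1$. The fractional integral of $g$ of order $k/2$ is
\begin{equation}\label{F}
F_k(\tau)=\frac{\tau^{k/2}}{\Gamma(k/2)}\int_0^1(1-x)^{k/2-1}g(x\tau)\ud x ,
\end{equation}
with the principal branch of the power. Since $K(\alpha)\int_0^\infty e^{-\alpha\tau}g(\tau)\ud\tau=1$,
\begin{equation}\label{FL}
K(\alpha)\int_0^\infty e^{-\alpha\tau}F_k(\tau)\ud\tau=\alpha^{-k/2}.
\end{equation}
For known $a$, this says that $F_k(\tau)/g(\tau)$ is the UMVUE of $\alpha^{-k/2}$ when $n=3$. Here $\tau$ is not observable, and we must use a function of $C$ instead. For arguments in $(0,1)$ define
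\begin{gather}
\varphi_k(x)=\im F_k\Big(\log\frac{x^2}{1-x^2}+\ii\pi\Big),\qquad
\tilde\kappa(y)=\frac{2\cos(\frac13\arccos y)}{\sqrt{3(1-y^2)}},\nonumber\\
\Phi_k(c)=\int_c^1\varphi_k(c/y)\,\tilde\kappa(y)\,\frac{\mathrm dy}y,\qquad
u_k(c)=-\sqrt{1-c^2}\;\Phi_k'(c),\label{uk}
\end{gather}
and set $u_k(-c)=(-1)^ku_k(c)$. The kernels $\kappa$ and $\tilde\kappa$ resemble the Chebyshev inversion pairs of Cormack (1963).

\begin{lem}\label{inv}
For every $\eps>0$ we have $|Cu_k(C)|\lesssim Z^\eps$. Moreover,
\[
\E\big[\tfrac12\rho Cu_k(C)\big]=\alpha^{-k/2},\qquad\alpha>0 .
\]
\end{lem}

\begin{proof}
By \eqref{F}, $|F_k(\tau)|\lesssim e^{\eps|\re\tau|}$ for $|\im\tau|\leq3\pi/2$ and every $\eps>0$. By Cauchy's estimate the same holds for $F_k'$ on the line $\im\tau=\pi$. So for $l>0$ and all small $\eps$, the functions $\psi_1(l)=\varphi_k(e^{-l})$ and $\psi_2(l)=\tilde\kappa(e^{-l})$ satisfy
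\[
|\psi_1|+l|\psi_1'|\lesssim l^{-\eps}e^{\eps l},\qquad|\psi_2|+l|\psi_2'|\lesssim l^{-1/2}e^{\eps l}.
\]
Since $\Phi_k(e^{-l})=l\int_0^1\psi_1(l(1-x))\psi_2(lx)\ud x$, we obtain
\begin{equation}\label{Phib}
|\Phi_k(e^{-l})|+l\Big|\frac{\mathrm d}{\mathrm dl}\Phi_k(e^{-l})\Big|\lesssim l^{1/2-\eps}e^{\eps l}.
\end{equation}
As $2l\geq1-c^2$ for $c=e^{-l}$, the bound on $u_k$ follows.

Let $\Omega$ be the plane cut along $(-\infty,-1]$ and $[1,\infty)$. There $\tau=-\log(1-v^2)$ has $|\im\tau|<\pi$, and $\tau/v^2$ is analytic without zeros. Hence $\tilde F_k(v)=F_k(-\log(1-v^2))$ extends analytically from $(0,1)$ to $\Omega$. It has the parity of $k$, vanishes at $0$, and is $O(|1-v^2|^\eps+|1-v^2|^{-\eps})$. Its imaginary part on the upper side of the cut, at $v=1/x$, is $\varphi_k(x)$. Write $\tilde F_k(v)=\sum_{j\geq1}b_jv^j$. Moving Cauchy's contour onto the two cuts gives
\[
b_j=\frac2\pi\int_0^1\varphi_k(x)x^{j-1}\ud x,\qquad j\geq1,\quad j\equiv k\pmod2 .
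\]
Next let
\[
I_j=\int_0^1y^{j-1}\tilde\kappa(y)\ud y=\frac2{\sqrt3}\int_0^{\pi/2}\cos^{j-1}t\,\cos(t/3)\ud t .
\]
Then $I_1=\sqrt3$, $I_2=9/8$, and two integrations by parts give $((j+1)^2-\frac19)I_{j+2}=j(j+1)I_j$. Comparing with the recurrence for $\kappa_j$, we see that $j\kappa_jI_j=1$ for all $j\geq1$. Thus, for $j\geq1$ with the parity of $k$,
\[
\langle c^ju_k\rangle=\frac{2j}\pi\int_0^1\Phi_k(c)c^{j-1}\ud c=j\,b_jI_j=\frac{b_j}{\kappa_j},
\]
where the boundary terms vanish by \eqref{Phib}. For the other parity, $\langle c^ju_k\rangle=b_j=0$. Summing over $j$, we get $\langle u_k(c)[\kappa(cv)-1]\rangle=F_k(\tau)$ for $0<v<1$. Now apply \eqref{joint2}, \eqref{Z} and \eqref{FL}.
\end{proof}

If $u_k$ were integrable with $\langle u_k\rangle=0$, then $u_k(C)$ would be unbiased for $\alpha^{-k/2}$. The obstacle is at $C=0$. We remove it by subtracting unbiased estimators of zero. For $4\leq j\leq n$ let
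\[
\HH_j=\sum_{\rm cyc}(x_1-x_2)(x_3-x_j)(\partial_1\partial_2+\partial_3\partial_j),
\]
where the sum is over the cyclic permutations of $1,2,3$.

\begin{lem}\label{null}
If $\Psi:\RR^n\to\RR$ has compact support and a Lipschitz gradient, then $\E(\HH_j\Psi)(X_1,\ldots,X_n)=0$ for all $\alpha,\lambda,a$.
\end{lem}

\begin{proof}
By mollification and density it suffices to take $\Psi=\prod w_i(x_i)$ with $w_i\in C_c^\infty(\RR)$. Laplace's expansion shows that $\HH_j$ is the determinant with rows $(1,x_i,\partial_i,x_i\partial_i)$, $i=1,2,3,j$. So $\E\HH_j\Psi$ is a multiple of the determinant with rows
\[
\big(\E w_i(X),\ \E Xw_i(X),\ \E w_i'(X),\ \E Xw_i'(X)\big).
\]
Since $q$ is linear, \eqref{stein} is a linear relation among the four columns.
\end{proof}

Relabel the first three observations so that $x_1<x_2<x_3$, and put
\[
L=\frac{x_3-x_1}2,\qquad\eta_l=\frac{2x_l-x_1-x_3}{x_3-x_1},\qquad\xi=\eta_2,\qquad t_j=\xi-3\eta_j\quad(j\geq4).
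\]
Let $t=(t_4,\ldots,t_n)$ and $r^2=\xi^2+|t|^2$. A direct calculation gives $C=-\xi(9-\xi^2)/(3+\xi^2)^{3/2}$. In the variable $\xi\in(-1,1)$, the average $\langle\cdot\rangle$ has weight proportional to $1/(3+\xi^2)$. Write $u(\xi)=u_k(C)$ and $m=\frac12\int_{-1}^1\xi^2u(\xi)/(3+\xi^2)\ud\xi$, and define
\[
P(\xi)=\begin{cases}m-\int_\xi^1u,&\xi>0,\\[2pt]-m+\int_{-1}^\xi u,&\xi<0,\end{cases}
\qquad Q(\xi)=\int_0^\xi P .
\]
Fix an even $\chi\in C_c^\infty(-1,1)$ that equals $1$ near $0$. Our estimator is the location-scale invariant statistic
\begin{equation}\label{W}
W_k=u(\xi)-\sum_{j=4}^n\HH_j\big[B_j\,Q(\xi)\big],\qquad B_j=\frac{2\chi(\xi)\,t_j}{(1-\xi^2)\,r^2}.
\end{equation}
The derivatives are taken pointwise, off the null set $\xi=0$.

\begin{theo}\label{main}
Let $X_1,\ldots,X_n$ be a sample from \eqref{gam}, with $\alpha,\lambda,a$ unknown, and let $k\geq1$ be an integer.

{\rm(i)} The function $\sigma\gamma^{k-1}$ has an unbiased estimator if and only if $n\geq3$. For $n=3$ its UMVUE is $2^{k-2}RCu_k(C)$, which has moments of all orders.

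{\rm(ii)} The function $\gamma^k$ has an unbiased estimator if and only if $n\geq4$. For every $n\geq4$ the statistic $2^kW_k$ is unbiased and has finite moments of all orders less than $n-2$.
\end{theo}

\begin{proof}
(i) We have $R=(M-a)\rho$. By independence and Lemma \ref{inv},
\[
\E[\tfrac12RCu_k(C)]=(\alpha/\lambda)\alpha^{-k/2}=\sigma(\gamma/2)^{k-1}.
\]
All moments are finite by \eqref{Z}. By Lemma \ref{complete} the symmetric unbiased estimator is unique, so it is the UMVUE.

For $n=2$ and fixed $a$, the order statistic is equivalent to the complete sufficient statistic. A symmetric unbiased estimator would therefore be unique, hence translation invariant and homogeneous of degree one. So it would be a.e.\ a multiple of $|X_1-X_2|$. But $\E|X_1-X_2|/\sigma=2\Gamma(\alpha+\frac12)/(\sqrt{\pi\alpha}\,\Gamma(\alpha))$ is not a multiple of a power of $\alpha$.

\smallskip
(ii) {\it Integrability.} On functions of $\eta=(\eta_2,\eta_4,\ldots,\eta_n)$ we have
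\begin{equation}\label{vf}
L\partial_1=\tfrac12\sum_l(\eta_l-1)\partial_{\eta_l},\qquad
L\partial_3=-\tfrac12\sum_l(\eta_l+1)\partial_{\eta_l},\qquad
L\partial_l=\partial_{\eta_l},
\end{equation}
where $l$ runs over $2,4,\ldots,n$. So $\HH_j$ acts on such functions as a second-order operator with polynomial coefficients. The coefficient of $\partial_\xi^2$ is
\[
\tfrac12(1-\xi^2)\big[(1-\eta_j)-(1+\eta_j)+(\xi-\eta_j)\big]=\tfrac12(1-\xi^2)t_j .
\]
Since $Q'=P$ and $Q''=u$ for $\xi\neq0$, it follows that
\begin{equation}\label{W2}
W_k=\Big(1-\chi(\xi)\frac{|t|^2}{r^2}\Big)u(\xi)-A_1P(\xi)-A_0Q(\xi).
\end{equation}
Here $A_0,A_1$ do not depend on $u$, and vanish for $\xi$ outside the support of $\chi$. We claim that
\begin{equation}\label{A}
|A_1|\lesssim1+r^{-1},\qquad|A_0|\lesssim1+r^{-2}.
\end{equation}

At $\eta=0$ the second-order part of $\HH_j$ is that of $L^2(\partial_3-\partial_1)(\partial_2-\partial_j)$, which vanishes there by \eqref{vf}. So for $r\leq1$ all second-order coefficients are $O(r)$. The derivatives of $B_j$ of order $i$ are $O(r^{-1-i})$, and \eqref{A} follows in this region. For $r\geq1$, a derivative of $B_j$ of order $i$ in $(\eta_4,\ldots,\eta_n)$, and of any order in $\xi$, is $O(r^{-1-i})$. The operators \eqref{vf} preserve this property, and the factors $(x_1-x_2)(x_3-x_j)/L^2$, etc., are $O(r)$. So $A_0,A_1$ are bounded there, and \eqref{A} is proved.

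By Lemma \ref{inv}, $|P|\lesssim|\xi|^{-\eps}$ and $|Q|\lesssim|\xi|^{1-\eps}$. For small $|\xi|$ the first factor in \eqref{W2} is $\xi^2/r^2\leq|\xi|/r$. Hence, for every $\eps>0$,
\begin{equation}\label{Wb}
|W_k|\lesssim Z^\eps(1+r^{-1}).
\end{equation}
The density of $\eta\in\RR^{n-2}$ is
\[
6\iint_{x_1<x_3}f(x_1)f(x_3)\prod_lL\,f\big(x_1+L(1+\eta_l)\big)\ud x_1\ud x_3 .
\]
It is bounded for $\max|\eta_l|\leq1/2$, because each factor in the product is then at most $2\sup_x(x-a)f(x)$. So $r^{-1}$ has finite moments of all orders less than $n-2$. By \eqref{Z}, \eqref{Wb} and H\"older's inequality, so has $W_k$.

\smallskip
{\it Unbiasedness.} For $N\geq2$ let $u^{(N)}=u$ on $|\xi|>1/N$. On $|\xi|\leq1/N$ let $u^{(N)}$ be the constant for which $\langle u^{(N)}\rangle=0$. This constant is $O(N^{1+\eps})$, so $|Cu^{(N)}|\lesssim Z^\eps$ uniformly in $N$. By \eqref{joint}, \eqref{joint2}, dominated convergence and Lemma \ref{inv},
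\begin{equation}\label{lim}
\E u^{(N)}=\E\big[\tfrac12\rho Cu^{(N)}\big]\longrightarrow\alpha^{-k/2}.
\end{equation}
Define $m_N,P_N,Q_N,W^{(N)}$ as above, with $u^{(N)}$ in place of $u$. The condition $\langle u^{(N)}\rangle=0$ says that $2m_N=\int_{-1}^1u^{(N)}$. Thus $P_N$ is continuous at $0$, and Lipschitz on the support of $\chi$.

Take $\zeta\in C_c^\infty(\RR)$ equal to $1$ near $0$. Lemma \ref{null} applies to
\[
\Psi=B_j\,Q_N(\xi)\;\zeta\Big(\frac{\log r}{T}\Big)\,\zeta\Big(\frac{\log L}{T}\Big)\,\zeta\Big(\frac{x_1}{T'}\Big),
\]
extended by zero outside $\{x_1<x_2<x_3\}$. First let $T'\to\infty$; in this limit $\HH_j\Psi$ stays bounded. The two remaining cutoffs do not affect the derivative bounds used for \eqref{A}. Since $|Q_N|\lesssim|\xi|$ for fixed $N$, we get $|\HH_j\Psi|\lesssim1+r^{-1}$ uniformly in $T\geq1$. Letting $T\to\infty$ and using the exchangeability of $X_1,X_2,X_3$, we obtain $\E\HH_j[B_jQ_N]=0$. That is, $\E W^{(N)}=\E u^{(N)}$.

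Finally, $W^{(N)}\to W_k$ almost surely, and \eqref{Wb} holds for $W^{(N)}$ uniformly in $N$. By \eqref{lim}, $\E W_k=\alpha^{-k/2}=(\gamma/2)^k$.

\smallskip
{\it Three observations do not suffice.} Suppose $U(X_1,X_2,X_3)$ is unbiased for $\alpha^{-k/2}$. We may take it symmetric. By Lemma \ref{complete} it is a.e.\ invariant under each increasing affine map. By Fubini's theorem $U=u_*(C)$ a.e.\ for some function $u_*$, and $\langle|u_*|\rangle<\infty$ by \eqref{kappa} and \eqref{joint}. Comparing \eqref{joint} with \eqref{FL} gives
\[
\langle u_*(c)\kappa(cv)\rangle=\tilde F_k(v)
\]
for $0<v<1$, and hence throughout $\Omega$. Take $v=\ii y$ with $y>0$. We have
\[
\kappa(\ii y)=\frac{\cosh(\frac13\operatorname{arsinh}y)+\ii\sqrt3\sinh(\frac13\operatorname{arsinh}y)}{\sqrt{1+y^2}} .
\]
This is bounded and tends to $0$ at infinity, and its imaginary part is integrable with respect to $\mathrm dy/y$. Therefore
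\begin{equation}\label{contra}
\lim_{y\to\infty}\tilde F_k(\ii y)=0,\qquad\int_0^\infty|\im\tilde F_k(\ii y)|\,\frac{\mathrm dy}y<\infty .
\end{equation}
On the other hand, with $T=\log(1+y^2)$, formula \eqref{F} gives
\[
\tilde F_k(\ii y)=\frac{\ii^k}{\Gamma(k/2)}\int_0^T(T-x)^{k/2-1}g(-x)\ud x .
\]
The function $g$ is positive on the negative axis, because $g(-T)=\langle\re\kappa(\ii cy)\rangle$. So $|\tilde F_k(\ii y)|\gtrsim(\log y)^{k/2-1}$ for large $y$. This contradicts the first part of \eqref{contra} when $k\geq2$, and the second part when $k=1$.
\end{proof}

\begin{cor}\label{never}
For $j\in\{0,1,2,\ldots\}$ and real $k$, the function $\sigma^j\gamma^k$ has an unbiased estimator for some $n$ if and only if $k\in\{0,1,2,\ldots\}$. None of $\alpha$, $\lambda$, $a$ has an unbiased estimator, for any $n$, on any open set.
\end{cor}

\begin{proof}
For existence, multiply estimators from Theorem \ref{main} computed on disjoint blocks. For the rest, apply Proposition \ref{entire} to $\sigma^j\gamma^k=s^{j+k}(2p)^k$, $\alpha=(sp)^{-2}$, $\lambda=s^{-2}p^{-1}$ and $a=\mu-1/p$.
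\end{proof}

\begin{rem}\label{closed}
(a) Since $W_k(-\bm x)=(-1)^kW_k(\bm x)$, the statistic $2W_1$ is also unbiased for the skewness of reflected Gamma distributions. The sign of the skewness need not be known.

(b) The case $k=2$ covers $1/\lambda=\sigma\gamma/2$ and $1/\alpha=\gamma^2/4$. The sum $S=X_1+X_2-2a$ is independent of $|X_1-X_2|/S$. By \eqref{stein}, $\Cov(S,\log|X_1-X_2|)=\Cov(S,\log S)=1/\lambda$. By uniqueness, the UMVUE of $1/\lambda$ for $n=3$ is therefore
\[
\tfrac12RCu_2(C)=\tfrac13\sum_{\rm cyc}(X_1+X_2-2X_3)\log|X_1-X_2| .
\]
This is a translation invariant counterpart of the Ye--Chen estimator.
\end{rem}

\section{Closed-form unbiased estimators for the Beta distribution and the Integrated Pearson family}\label{sec3}

Now let $f$ be any density satisfying \eqref{IP}. Write $\bm q=(q_0,q_1,q_2)^T$ and $\bm v(x)=(1,x,x^2)^T$. For $n\geq5$ the proposed estimator is
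\begin{equation}\label{qhat}
\widehat{\bm q}=\frac1n\sum_{i<j}(X_j-X_i)\int_{X_i}^{X_j}\frac{G_{ij}^{-1}\bm v(t)}{1+\bm v(t)^TG_{ij}^{-1}\bm v(t)}\ud t,
\qquad G_{ij}=\sum_{l\neq i,j}\bm v(X_l)\bm v(X_l)^T .
\end{equation}
The integrands are rational with quartic denominators, so the integrals are elementary.

The idea is as follows. If the values $q(X_l)$ could be observed, quadratic regression would recover $\bm q$ without error. They cannot be observed, but \eqref{IP} is equivalent to
\begin{equation}\label{zb}
q(t)f(t)=\E\big[(X_2-X_1)\bm1\{X_1<t<X_2\}\big].
\end{equation}
Up to normalization, this is the zero-bias construction of Goldstein and Reinert (1997). It allows us to replace each term of the regression by an observable term with the same mean, at the price of one more observation.

Let $\omega$ be the largest number in $(0,1]$ such that $f(x)=O(|x-e|^{\omega-1})$ at each finite endpoint $e$ of the support. Thus $\omega=\min\{1,\alpha,\beta\}$ for \eqref{bet}, and $\omega=1$ for every bounded density.

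\begin{theo}\label{pearson}
{\rm(i)} For every Integrated Pearson distribution with $(n-2)\omega>2$ we have $\E\widehat{\bm q}=\bm q$. In particular, this holds for all bounded densities of the family when $n\geq5$. If $\E|X|^k<\infty$ and $(n-4)\omega>k$ for some real $k\geq1$, then $\E|\widehat{\bm q}|^k<\infty$.

{\rm(ii)} If $n\leq4$, no nonzero linear combination of $q_0,q_1,q_2$ has an unbiased estimator on any open set of Beta distributions \eqref{bet}.

{\rm(iii)} In the model \eqref{bet}, none of $\alpha$, $\beta$, $\alpha+\beta$, $a$, $b$ has an unbiased estimator, for any $n$, on any open set.
\end{theo}

\begin{proof}
(i) Take $m\geq3$ distinct points $x_1,\ldots,x_m$, and let $G=\sum\bm v(x_l)\bm v(x_l)^T$. Let $D$ be their range, and let $d$ be the largest distance from one of the points to the nearer of the two extremes. Write $[x]=1+|x|$, and let $\Delta_{ijl}$ be the Vandermonde determinant of $x_i,x_j,x_l$. By Cramer's rule and the Cauchy--Binet formula, $G^{-1}\bm v(x_i)$ is the coefficient vector of the polynomial
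\[
\sum_{j<l;\ j,l\neq i}\frac{\Delta_{ijl}^2}{\det G}\cdot\frac{(t-x_j)(t-x_l)}{(x_i-x_j)(x_i-x_l)},
\qquad\text{and}\qquad\det G=\sum_{i<j<l}\Delta_{ijl}^2 .
\]
Since $|x_j-x_l|\leq D$ and $\max|\Delta_{ijl}|\geq dD^2/2$, we get
\begin{equation}\label{ls}
|G^{-1}\bm v(x_i)|\lesssim\frac1{dD}\max_{j<l;\ j,l\neq i}[x_j][x_l].
\end{equation}
If $m\geq4$, we can use $|q(x_i)|\lesssim[x_i]([x_{i'}]+D)$ with an index $i'\notin\{i,j,l\}$. This gives
\begin{equation}\label{ls2}
|q(x_i)\,G^{-1}\bm v(x_i)|\lesssim\Big(\frac1{dD}+\frac1d\Big)\prod_{l=1}^m[x_l].
\end{equation}

Form a tree by joining the two extremes, and joining every other point to the nearer extreme. It has one edge of length $D$, and $m-2$ edges of lengths $e_1,\ldots,e_{m-2}\leq d$. Hence
\[
\frac1{dD}\leq\Big(D\prod e_l\Big)^{-2/(m-1)},\qquad\frac1{d^k}\leq\Big(\prod e_l\Big)^{-k/(m-2)} .
\]
If $\E|X|^k<\infty$, then for each of the six types $[x]^kf(x)$ is integrable, and bounded away from the finite endpoints. So $\sup_y\E\big([X]^k|X-y|^{-\delta}\big)<\infty$ for $0\leq\delta<\omega$. Sum over the finitely many possible trees and integrate one leaf at a time. For a sample of size $m$ we find
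\begin{equation}\label{tree}
\E\frac{\prod[X_l]}{dD}<\infty\ \text{ if }(m-1)\omega>2,\qquad
\E\frac{\prod[X_l]^k}{d^k}<\infty\ \text{ if }(m-2)\omega>k .
\end{equation}

Apply this to $X_2,\ldots,X_n$, so that $m=n-1$. The assumption $(n-2)\omega>2$ implies $m\geq4$ and $(m-2)\omega>1$. By \eqref{ls2} and \eqref{tree}, $q(X_2)G^{-1}\bm v(X_2)$ is integrable. The integrand in the term $(i,j)=(1,2)$ of \eqref{qhat} equals
\[
\bm w(t)=\big(G_{12}+\bm v(t)\bm v(t)^T\big)^{-1}\bm v(t),
\]
and $\bm w(X_2)=G^{-1}\bm v(X_2)$. Condition on $X_3,\ldots,X_n$ and use \eqref{zb}, first with $|\bm w|$ and then with $\bm w$. By exchangeability,
\[
\E\Big[(X_2-X_1)\int_{X_1}^{X_2}\bm w(t)\ud t\Big]
=2\,\E\big[q(X_2)G^{-1}\bm v(X_2)\big]
=\frac2{n-1}\,\E\Big[G^{-1}\sum_{l=2}^n\bm v(X_l)\bm v(X_l)^T\bm q\Big].
\]
The right side is $2\bm q/(n-1)$. Summing over the $\binom n2$ pairs gives $\E\widehat{\bm q}=\bm q$.

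For the higher moments, let $d,D$ refer to $X_3,\ldots,X_n$, and put $S(t)=\bm v(t)^TG_{12}^{-1}\bm v(t)$. This is the maximum of $\psi(t)^2/\sum_{l\geq3}\psi(X_l)^2$ over nonzero quadratics $\psi$, so $S(t)\geq(t-X_3)^4/(nD^4)$. Also,
\[
|\bm w(t)|\leq(\operatorname{tr}G_{12}^{-1})^{1/2}\min\{1,S(t)^{-1/2}\},\qquad
\operatorname{tr}G_{12}^{-1}=\sum_{l\geq3}|G_{12}^{-1}\bm v(X_l)|^2 .
\]
By \eqref{ls}, $\int_\RR|\bm w(t)|\ud t\lesssim d^{-1}\prod_{l\geq3}[X_l]$. Now use \eqref{tree} with $m=n-2$.

\smallskip
(ii) We show that for $n=4$ the equation of unbiasedness is solved by a measure with a nonzero singular part. Let $\Lambda$ be a nonzero real linear functional on quadratics, extended to complex coefficients. Put $A(x,y)=\Lambda[(\cdot-x)(\cdot-y)]$. This function is symmetric and affine in each variable, and $A(t,t)$ is a nonzero polynomial. Let $f$ be given by \eqref{bet} with $\alpha,\beta>2$, so that $f$ is Lipschitz on $\RR$. For each pair of signs define
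\[
D_{\pm\pm}=\int q(t)f(t)\;\E\frac{A(X_2,X_3)}{(t-X_2\pm\ii0)(t-X_3\pm\ii0)}\ud t .
\]
The inner expectation is a linear combination of products of Cauchy integrals of $f(x)$ and $xf(x)$. By the Plemelj formulas these are bounded and continuous up to the real axis from either side, and their jumps are $-2\pi\ii f(t)$ and $-2\pi\ii tf(t)$. Hence
\[
D_{++}+D_{--}-2D_{+-}=-4\pi^2\int A(t,t)q(t)f(t)^3\ud t .
\]
Lagrange interpolation at $z_j=X_j+\ii j\eps$, $j=1,2,3$, gives
\[
\Lambda q=\sum_{\rm cyc}\frac{q(z_1)A(z_2,z_3)}{(z_1-z_2)(z_1-z_3)} .
\]
Taking expectations and letting $\eps\downarrow0$, we get $\Lambda q=D_{--}+D_{+-}+D_{++}$. Eliminating $D_{+-}$ yields an identity of Poincar\'e--Bertrand type,
\begin{equation}\label{PB}
\Lambda q=3\re D_{++}+2\pi^2\int A(t,t)q(t)f(t)^3\ud t .
\end{equation}

In $D_{++}$ use the same shift $\ii\eps$ in both factors. Partial fractions and \eqref{stein} then give
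\[
\re D_{++}=\E\Big[(X_1-X_4)\frac{A(X_2,X_3)}{X_2-X_3}\log\Big|\frac{X_1-X_2}{X_1-X_3}\Big|\Big].
\]
The passage to the limit is dominated. Indeed, the shift decreases the absolute value of the logarithm, and the integral of that absolute value over $x_1\in(a,b)$ is $\lesssim|x_2-x_3|(1+|\log|x_2-x_3||)$. So the first term of \eqref{PB} is the mean of an integrable statistic. By \eqref{zb}, the second term is
\[
2\pi^2\iiint_{x_1<t<x_4}A(t,t)(x_4-x_1)\,f(x_1)f(t)^2f(x_4)\ud x_1\ud t\ud x_4 .
\]
This is the integral of $\prod_{i=1}^4f(x_i)$ against a parameter-free measure carried by $\{x_1<x_2=x_3<x_4\}$. The symmetrization of this measure is singular, and it is nonzero on every cube $(a,b)^4$.

Suppose $U(X_1,\ldots,X_4)$ were unbiased for $\Lambda q$ on an open set. By Remark \ref{ext} we may assume that $\alpha,\beta>2$ there. Subtract $U(\bm x)\ud\bm x$ from the measure representing \eqref{PB}, and symmetrize. The result satisfies the hypothesis of Lemma \ref{complete}, yet it has a nonzero singular part. This is a contradiction.

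\smallskip
(iii) Apply Proposition \ref{entire} to
\[
\alpha=\frac{s^{-2}}{p(p+p')},\qquad\beta=\frac{s^{-2}}{p'(p+p')},\qquad\alpha+\beta=\frac{s^{-2}}{pp'},\qquad a=\mu-\frac1p .
\]
The claim for $b$ follows by reflection.
\end{proof}

In particular, for Beta distributions with $\alpha,\beta>2/3$ on an unknown interval, $1/(\alpha+\beta)$ is unbiasedly estimable if and only if $n\geq5$, and $-\widehat q_2$ is such an estimator. The same statistic $\widehat q_2$ has mean $1/(\nu-1)$ under every Student distribution with $\nu>1$ degrees of freedom, and mean $0$ under every normal distribution.

We turn to efficiency. Call a Gamma distribution {\it regular} if $\alpha>2$. In the four-parameter family, call {\it regular} the Beta distributions with $\alpha,\beta>2$ and the (skew) Student distributions with finite variance. At such points the model is differentiable in quadratic mean. We denote its score by $\bm S$ and its Fisher information matrix by $J$. The proof below combines our estimators with two standard devices, Stein identities as control variates and sample splitting. For efficient, though not unbiased, estimators built from Stein identities, see Ebner {\it et al.}\ (2023).

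\begin{theo}\label{eff}
Consider either the model \eqref{gam} with $h=\sigma^j\gamma^k$, where $j,k$ are nonnegative integers, or the Integrated Pearson distributions with $\omega\geq\omega_0$, for a fixed $\omega_0\in(0,1]$, with $h$ a polynomial in $\mu,q_0,q_1,q_2$. There are estimators $T_n$, defined for all large $n$, that are exactly unbiased for $h$ on the whole model and satisfy
\[
n\Var T_n\longrightarrow(\nabla h)^TJ^{-1}\nabla h
\]
at every regular point.
\end{theo}

\begin{proof}
Use the parameter $\bm\theta=(\mu,\bm q)$. In the Gamma case $\bm q$ and $\bm v$ are shortened to two entries, with $q_1=1/\lambda$ and $q_0=\sigma^2-\mu/\lambda$. Theorems \ref{main} and \ref{pearson}, and products over disjoint blocks, give kernels $K_0$ and $\bm K$ of fixed degree that are unbiased for $h$ and $\bm\theta$. If the degree is large enough, then at each regular point they have a finite moment of some order $2+\eps$. The bounds proved above are locally uniform there. Hence their means may be differentiated under the integral sign (Ibragimov and Has'minskii, 1981, Section I.7).

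For $w\in C_c^\infty(\RR)$ put $\bm a_w=(w,w'\bm v)$ and
\[
\mathcal Aw(x)=xw(x)-\bm\theta^T\bm a_w(x)=-(qfw)'(x)/f(x).
\]
Let $X_0$ be one further observation. By \eqref{stein}, the kernel
\[
K_w=K_0+X_0w(X_0)-\bm K^T\bm a_w(X_0)
\]
is unbiased for $h$ on the whole model. The influence function of a kernel $K$ is $\sum_i\E(K-\E K\,|\,X_i=x)$. If $\phi_0$ and $\bm\phi$ are those of $K_0$ and $\bm K$, then that of $K_w$ is
\[
\phi_w=\phi_0+\mathcal Aw-\bm\phi^T\E\bm a_w .
\]
Fix a regular point. Differentiation gives $\E\bm\phi\bm S^T=I$, $\E\phi_w\bm S=\nabla h$ and $\E[(\mathcal Aw)\bm S]=\E\bm a_w$. So $J$ is nonsingular, and $V_w:=\E\phi_w^2\geq V_*:=(\nabla h)^TJ^{-1}\nabla h$.

Let $\psi$ be the element of least norm in the $L^2$-closure of the affine space $\{\phi_w\}$. It is orthogonal to every $\phi_w-\phi_0$. With $\bm c=\E\psi\bm\phi$, this says that $\psi-\bm c^T\bm S$ is orthogonal to every $\mathcal Aw$. The functions $qfw$ include all test functions on the open support of $f$. Hence $\psi-\bm c^T\bm S$ is constant, and so it is zero. Since $\E\psi\bm S=\nabla h$, we get $\bm c=J^{-1}\nabla h$. Thus $\inf_wV_w=V_*$.

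It remains to choose $w$ from the data. Fix a sequence $w_1,w_2,\ldots$ that is dense in $C_c^\infty(\RR)$, and write $K_l,V_l$ for $K_{w_l},V_{w_l}$. Then $\inf_lV_l=V_*$ at every regular point. There are known increasing constants $c_l\geq l$ with $|K_l|\leq c_l(1+|K_0|+|\bm K|)$. Consider only the indices with $c_l\leq\log n$.

Each $V_l$ is the mean of a kernel of fixed degree, namely a fixed linear combination of products of two values of $K_l$. Let $\widehat V_l$ be the average of this kernel over disjoint blocks of the first $\lfloor\sqrt n\rfloor$ observations. The inequality of von Bahr and Esseen (1965), applied with an exponent slightly above $1$, gives
\[
\E\max_l|\widehat V_l-V_l|=O(n^{-\delta}\log^3n)
\]
for some $\delta>0$. So if $\hat l$ minimizes $\widehat V_l$, then $\E V_{\hat l}\to V_*$.

Let $T_n$ be the $U$-statistic with kernel $K_{\hat l}$, computed from the remaining $n'=n-\lfloor\sqrt n\rfloor$ observations. It is unbiased conditionally on $\hat l$, which takes finitely many values. Hence it is unbiased. Hoeffding's (1948) variance formula gives $n'\Var T_n=\E V_{\hat l}+O(n^{-1}\log^2n)$, which tends to $V_*$.
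\end{proof}

\begin{rem}
(a) The sample sizes $3$, $4$ and $5$ are sharp for existence. The conditions for finite variance are only shown to be sufficient. In particular, we do not decide whether the skewness has an unbiased estimator with finite variance when $n=4$.

(b) Every Integrated Pearson distribution is covered by Theorem \ref{pearson} once $n$ is large enough. We do not decide whether one sample size serves all values of $\omega$. A restriction of this kind is unavoidable for $\lambda$ in the two-parameter Gamma model, where $n\alpha>1$ is needed (Papadatos, 2022).

(c) The estimators need not take values in the parameter space, and Theorem \ref{eff} is an existence result. We make no claim about mean squared error in small samples.
\end{rem}

\begin{thebibliography}{99}\small

\bibitem{AP} Afendras, G. and Papadatos, N. (2015). Integrated Pearson family and orthogonality of the Rodrigues polynomials: a review including new results and an alternative classification of the Pearson system. {\it Appl. Math. (Warsaw)} {\bf42}, 231--267.

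\bibitem{BR} Bob\'ee, B. and Robitaille, R. (1975). Correction of bias in the estimation of the coefficient of skewness. {\it Water Resour. Res.} {\bf11}, 851--854.

\bibitem{Co} Cormack, A.M. (1963). Representation of a function by its line integrals, with some radiological applications. {\it J. Appl. Phys.} {\bf34}, 2722--2727.

\bibitem{Eb} Ebner, B., Fischer, A., Gaunt, R.E., Picker, B. and Swan, Y. (2023). Stein's method of moments. arXiv:2305.19031.

\bibitem{GR} Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. {\it Ann. Appl. Probab.} {\bf7}, 935--952.

\bibitem{Ho} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} {\bf19}, 293--325.

\bibitem{IH} Ibragimov, I.A. and Has'minskii, R.Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. Springer, New York.

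\bibitem{Ki} Kirby, W. (1974). Algebraic boundedness of sample statistics. {\it Water Resour. Res.} {\bf10}, 220--222.

\bibitem{La} Lall, U. (1987). Estimation of a prior distribution for the Bayesian estimation of Pearson III skews. In {\it Hydrologic Frequency Modeling}. Reidel, Dordrecht.

\bibitem{Ma} Mattner, L. (1996). Complete order statistics in parametric models. {\it Ann. Statist.} {\bf24}, 1265--1282.

\bibitem{Mc} McRobie, A. (2013). Elemental unbiased estimators for the Generalized Pareto tail. arXiv:1304.3918.

\bibitem{Ol} Olver, F.W.J., Lozier, D.W., Boisvert, R.F. and Clark, C.W., eds. (2010). {\it NIST Handbook of Mathematical Functions}. Cambridge University Press.

\bibitem{OSZ} Oorschot, J., Segers, J. and Zhou, C. (2022). Tail inference using extreme U-statistics. arXiv:2203.08505.

\bibitem{Pa} Papadatos, N. (2022). On point estimators for Gamma and Beta distributions. arXiv:2205.10799.

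\bibitem{Pe} Pearson, K. (1895). Contributions to the mathematical theory of evolution. II. Skew variation in homogeneous material. {\it Philos. Trans. Roy. Soc. London A} {\bf186}, 343--414.

\bibitem{St} Strichartz, R.S. (1982). Radon inversion---variations on a theme. {\it Amer. Math. Monthly} {\bf89}, 377--384, 420--423.

\bibitem{TIK} Tamae, H., Irie, K. and Kubokawa, T. (2020). A score-adjusted approach to closed-form estimators for the gamma and beta distributions. {\it Jpn. J. Stat. Data Sci.} {\bf3}, 543--561.

\bibitem{BE} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$. {\it Ann. Math. Statist.} {\bf36}, 299--303.

\bibitem{WMS} Wallis, J.R., Matalas, N.C. and Slack, J.R. (1974). Just a moment! {\it Water Resour. Res.} {\bf10}, 211--219.

\bibitem{YC} Ye, Z.-S. and Chen, N. (2017). Closed-form estimators for the gamma distribution derived from likelihood equations. {\it Amer. Statist.} {\bf71}, 177--181.

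\end{thebibliography}
\end{document}
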